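# INFLATION IN CONVERGENT ELO: HOW FAR THE RATING OFFSET CAN MOVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergent Elo (CElo) lets each participant's gain decay as the power $-\alpha$ of that participant's comparison count. A winner may then receive more than the loser pays, so rating points are no longer conserved. We ask how many points a closed population can create. For $0<\alpha<1$, any connected population of at least three participants can raise *all* of its ratings by order $\log^2 n$ in $n$ comparisons, and no rating can grow faster. When all pairs among $N$ participants may meet, the largest inflation is $\alpha(1-\alpha)2^N\log^2 n$ for large $n$, up to absolute constant factors. Order $\log n$ participants are necessary and sufficient for inflation by a power of $n$. The same extremal problem governs honest play. Under stationary win/loss outcomes, the limiting offset $C_\infty$ of CElo is unbounded in both directions, with $\mathbb P(C_\infty>x)=\exp(-e^{\Theta(\sqrt x)})$. Our argument also extends convergence of the raw ratings to $0<\alpha\le 1/2$.

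## 1 INTRODUCTION

### 1.1 MOTIVATION AND PAPER OUTLINE

In classical Elo (Elo, 1978), a comparison transfers points from one participant to another. A group whose members only play each other cannot change its average rating, whatever results it reports. This remains true when the gain decays with a global clock.

CElo (Anonymous, 2026) gives up this property in exchange for participant-local gains. Its authors prove that, under stationary outcomes, i.i.d. matchmaking and $1/2<\alpha\le1$, the ratings converge to $z_q^*+C_\infty\mathbf 1$. They characterise the centred limit $z_q^*$. Of the common offset $C_\infty$, they show that it is finite almost surely.

How far can this offset move? There is a worst-case version of the question, in which a group arranges its own pairings and results. If the group belongs to a larger population, anything it creates becomes a lead over the outsiders, which recentring does not remove. There is also a statistical version, which asks for the tail of $C_\infty$. We answer the first and reduce the second to it.

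Section 2 specifies the model, and Section 3 states the results and explains their proofs. Appendix A contains the complete arguments.

### 1.2 INVERSE GAINS AS MASSES

Regard each rating as the position of a particle whose mass is the reciprocal of its gain. A rating update preserves the centre of mass. Only the subsequent growth of the two masses can move it.

Three participants can exploit this, as the following sketch shows. Suppose they have equal ratings and equal counts $t$.

1. They place participant 3 a distance $D$ below the other two.
2. Participants 1 and 2 play each other, keeping their ratings steady, until their counts have doubled.
3. They close the gap. The upper pair is now heavier, so the three meet above their starting level.
4. They keep their ratings steady until all counts equal $3t$.

If steps 1 and 3 use a negligible fraction of the comparisons, everybody gains about
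$$D\Big(\frac13-\frac1{1+2^{1+\alpha}}\Big).$$
Opening the gap takes about $t^\alpha e^D$ comparisons, so $D$ can be nearly $(1-\alpha)\log t$. There is time for order $\log n$ cycles, which suggests inflation of order $\log^2n$. We will show that each additional participant of suitable mass nearly doubles the available gap, and that no strategy improves on this by more than a constant factor.

### 1.3 RELATED WORK

**Rigged ratings.** The closest extremal problem is due to Shah (2024), who asks for the highest fixed-gain Elo rating attainable with $n$ rigged games. He obtains logarithmic growth for two players, and order $n^{1/3}$ up to logarithmic factors when players are unlimited. That system is zero-sum, so its common offset cannot move. We take the rigged-game formulation from his work.

**Local clocks.** Besides Anonymous (2026), Gąsieniec et al. (2026) prove convergence up to a finite random translation with locally decaying gains. They treat noisy averaging and localisation under uniform pairing, and give mean-square rates. Neither work determines the worst-case displacement or the tail of the limiting translation. It is classical that bounded noise permits gains that are not square-summable (Benaïm, 1999). For $\alpha\le1/2$, our contribution is the control of the offset, along which there is no restoring drift.

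**Movement by local operations.** Paterson et al. (2009) bound the overhang of a stack of blocks using local moves that preserve a centre of mass. Their mass is divisible, whereas ours belongs to finitely many particles and grows with use. Our doubling construction is modelled on the recursion behind reversible pebbling (Bennett, 1989) and the exponential range of the East model (Chung et al., 2001). The idea of obtaining a net displacement from a cycle of shape changes, and the word *stroke*, come from the theory of swimming (Purcell, 1977; Shapere & Wilczek, 1989).

### 1.4 CONTRIBUTIONS

**The order of worst-case inflation.** Theorem 1 determines the dependence on $n$ for every connected graph. On the complete graph it also determines the dependence on $N$ and $\alpha$.

**The tail of the limiting offset.** Theorem 2 relates the extreme quantiles of $C_\infty$ to worst-case inflation. It does not require Bradley–Terry realisability.

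**A bound for every diminishing local gain.** Theorem 3 bounds all ratings for any nonincreasing gain schedule, with no assumption on pairings or outcomes.

## 2 MODEL AND ASSUMPTIONS

Let $G=(V,E)$ be a connected graph on $V=[N]:=\{1,\dots,N\}$, with $N\ge3$. Ratings start at $R_0=0$, and $\nu_i(n)$ is the number of appearances of $i$ in the first $n$ comparisons. As in Algorithm 1 of Anonymous (2026), all participants use the same gain function
$$\lambda(k)=\frac{c}{(a+k)^\alpha},\qquad a,c>0.$$
We take $0<\alpha<1$ and write $F(t)=1/(1+e^{-t})$. If comparison $n+1$ is on the edge $(i,j)$ and $i$ scores $Y\in[0,1]$, then
$$R_{n+1,i}=R_{n,i}+\lambda(\nu_i(n))\,p,\qquad R_{n+1,j}=R_{n,j}-\lambda(\nu_j(n))\,p,\qquad p=Y-F(R_{n,i}-R_{n,j}).\tag{1}$$
Other ratings are unchanged. We exclude $N=2$ because the two counts then agree and (1) is zero-sum. Replacing every score $Y$ by $1-Y$ negates all ratings, so our results have mirror images for deflation.

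The *mass* of participant $i$ is $W_{n,i}:=1/\lambda(\nu_i(n))$. Equation (1) gives
$$\sum_iW_{n,i}R_{n+1,i}=\sum_iW_{n,i}R_{n,i}.\tag{2}$$
For a mass vector $W$ and $A\subseteq V$, write $W(A):=\sum_{i\in A}W_i$.

**Worst-case play.** A *history* is a finite sequence of edges and scores. Define
$$I(n):=\max\Big\{\min_iR_{k,i}:\ \text{histories of length }k\le n\text{ with scores in }\{0,1\}\Big\},$$
$$H(n):=\sup\Big\{\max_iR_{k,i}:\ \text{histories of length }k\le n\text{ with scores in }[0,1]\Big\}.$$
The *inflation* $I(n)$ is the highest level that everybody can reach simultaneously. The largest attainable average rating lies between $I(n)$ and $H(n)$.

**Stationary play.** This is the model of Anonymous (2026). Let $\mathcal F_n$ be generated by the first $n$ comparisons. Given $\mathcal F_n$, the next edge is $e$ with a fixed probability $q_e>0$. Given also this edge, the score has a fixed mean $p_e\in(0,1)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The target $z_q^*$ is the unique minimiser on $\mathbf 1^\perp$ of
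$$\mathcal L_q(r)=\sum_{e=(i,j)\in E}q_e\big[\log(1+e^{r_i-r_j})-p_e(r_i-r_j)\big].$$

## 3 INFLATION THEORY

### 3.1 THE LOG-SQUARED LAW

Put $\kappa:=\alpha(1-\alpha)2^N$.

**Theorem 1 (Worst-case inflation).** *There is a constant $K=K(a,c,\alpha)$ for which the following hold.*

*(i) For every fixed connected $G$, both $I(n)$ and $H(n)$ are $\Theta(\log^2n)$.*

*(ii) If $G$ is complete and $n\ge N^{KN}$, then*
$$\frac{\kappa}{200}\log^2n\ \le\ I(n)\ \le\ H(n)\ \le\ 9\kappa\log^2n.$$

*(iii) If $G$ is complete and $n\ge K^N$, then $I(n)\ge(9/5)^N$. For every $G$ and every $n\ge2$, we have $H(n)\le K2^N\log^2n$.*

By (ii), lifting the whole population is as easy as lifting one member, up to an absolute factor in the height. By (iii), a group of $\lfloor\log n/\log K\rfloor$ participants can lift itself by a fixed power of $n$, whereas a group of $o(\log n)$ participants cannot.

### 3.2 THE LIMITING OFFSET UNDER STATIONARY PLAY

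Honest play can reproduce any rigged history of length $n$, with probability exponentially small in $n$. The next theorem shows that this accounts for the size of the tail of $C_\infty$.

**Theorem 2 (Tail of the offset).** *Under stationary play with any $0<\alpha<1$, there is a finite random variable $C_\infty$ such that $R_n\to z_q^*+C_\infty\mathbf 1$ almost surely.*

*Suppose also that scores lie in $\{0,1\}$. There is a constant $K$, depending on the model, such that for every $\varepsilon>0$ and all sufficiently large $n$,*
$$\mathbb P\big(C_\infty\ge I(n)-K\big)\ge e^{-Kn},\qquad \mathbb P\big(C_\infty>I(n)+K\big)\le e^{-n^{1-\varepsilon}}.\tag{3}$$
*Consequently $\mathbb P(C_\infty>x)=\exp(-e^{\Theta(\sqrt x)})$ as $x\to\infty$. If $G$ is complete, then for all sufficiently large $x$,*
$$\frac14\sqrt{x/\kappa}\ \le\ \log\log\frac1{\mathbb P(C_\infty>x)}\ \le\ 15\sqrt{x/\kappa}.\tag{4}$$
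*The same statements hold for $-C_\infty$.*

In particular, no deterministic interval contains the offset, although its tails are lighter than $e^{-x^s}$ for every $s$. The constants in (4) do not involve the matchmaking distribution or the outcome means.

### 3.3 AN UPPER BOUND FOR ARBITRARY GAIN SCHEDULES

The upper bounds do not need the power-law form of the gain.

**Theorem 3 (Deterministic rating bound).** *Let $\lambda$ be any positive nonincreasing gain function in (1), and put $\ell:=2\lambda(0)+\log\big(1+\sum_{k<n}\lambda(k)\big)$. Then*
$$H(n)\le N+2^N\ell\Big(1+8\log\frac{\lambda(0)}{\lambda(n)}\Big).$$

**Proof idea.** We score each subset of participants by its centre of mass plus a bonus, and take the largest score as a potential. The bonus comes from a convex function with a corner at the mass of every subset. These corners force a maximising subset to lie at least $\ell$ above all other participants, so it gains almost nothing by beating them. The potential can therefore rise substantially only through mass growth. We charge that rise to the logarithms of the partial sums of the ordered masses. Appendix A.1 gives the proof.

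### 3.4 LOWER BOUNDS FROM STROKES

For the lower bounds we first work with frozen masses $W$. Given an edge $(i,j)$ and $d\in\mathbb R$, let $T^W_{ij,d}$ be the map that sets $x_i-x_j$ to $d$ while preserving $W_ix_i+W_jx_j$ and all other coordinates:
$$x_i\mapsto x_i+\omega(d-x_i+x_j),\qquad x_j\mapsto x_j-(1-\omega)(d-x_i+x_j),\qquad \omega=\frac{W_j}{W_i+W_j}.\tag{5}$$
Its linear part is a stochastic matrix, so it is nonexpansive in $\|\cdot\|_\infty$. A *$W$-move* is an application of this map with $|x_i-x_j|\le1$ and $|d|\le1$. Every move can be undone by a move.

Choose positive integers $(b_e)_{e\in E}$ and an edge $e_0$, and obtain $b'$ from $b$ by tripling $b_{e_0}$. With $\deg_b(i):=\sum_{e\ni i}b_e$, define
$$W_i=\deg_b(i)^\alpha,\qquad W_i'=\deg_{b'}(i)^\alpha.$$
A *stroke* with *lift* $h>0$ is a sequence of $W$-moves followed by a sequence of $W'$-moves, together taking $0$ to $h\mathbf 1$. If it has $L$ moves in total, its *size* is $Z:=2^N+L+\sum_eb_e$.

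**Proposition 1 (Strokes produce inflation).** *There is $K_1=K_1(a,c,\alpha)$ such that a stroke of lift $h$ and size $Z$ gives*
$$I(n)\ge\tfrac25(1-\alpha)h\log^2n-\log n\qquad\text{for all }n\ge Z^{K_1}.$$

**Proposition 2 (Existence of strokes).** *Every connected $G$ has a stroke. If $G$ is complete, then for each $\rho\ge10$ it has a stroke with*
$$h\ge\frac{\alpha}{64}\Big(2-\frac2\rho\Big)^N,\qquad Z\le\rho^{K_2N},$$
*where $K_2$ depends only on $\alpha$.*

**Proof idea.** For Proposition 1, we perform one stroke each time the counts triple, magnified by a multiple of the logarithm of the current time. The errors caused by binary outcomes and changing masses are summable. For Proposition 2, a cluster of light participants opens a gap on each side of itself and then joins the heavier participant below it. This nearly doubles its distance from the participant above. Appendices A.2 and A.3 give the proofs.

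## 4 CONCLUSION AND FUTURE WORK

Participant-local gains allow a closed population to create rating points. The amount grows slowly with the number of comparisons and exponentially with the number of participants. The same quantity determines the tail of the offset under honest play.

We have not shown that $I(n)/\log^2n$ converges, and our absolute constants are not optimised. The dependence on a general graph remains open, as does the growth exponent when participants are unlimited. At $\alpha=1$, the immediate bound $H(n)\le\sum_{k<n}\lambda(k)=O(\log n)$ rules out a log-squared law. We do not determine the tail at that endpoint.

## A STATEMENTS AND PROOFS

### A.1 THE SUBSET POTENTIAL

Fix $\ell>0$. For positive masses $W$, positions $x\in\mathbb R^N$ and nonempty $A\subseteq V$, define
$$\psi(w):=\sum_{\emptyset\ne B\subseteq V}\big(w-W(B)\big)^+,\qquad f_A:=\frac{\sum_{i\in A}W_ix_i+\ell\,\psi(W(A))}{W(A)},\qquad \Phi(x,W):=\max_Af_A.$$
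Since $0\le\psi(w)\le2^Nw$ for $w\ge0$,
$$\max_ix_i\le\Phi(x,W)\le\max_ix_i+2^N\ell.\tag{6}$$

**Lemma 1 (Separation of maximisers).** *If $f_A=\Phi$, $i\in A$ and $j\notin A$, then $x_i-x_j\ge\ell$.*

*Proof.* Every $A'\subseteq V$, including the empty set, satisfies
$$\sum_{k\in A'}W_k(x_k-\Phi)+\ell\,\psi(W(A'))\le0,$$
with equality for $A'=A$. Put $w=W(A)$. Comparing $A$ with $A\setminus\{i\}$ and with $A\cup\{j\}$, and using convexity of $\psi$, gives
$$x_i-\Phi\ge-\ell\,\frac{\psi(w)-\psi(w-W_i)}{W_i}\ge-\ell\,\psi'_-(w),$$
$$x_j-\Phi\le-\ell\,\frac{\psi(w+W_j)-\psi(w)}{W_j}\le-\ell\,\psi'_+(w).$$
The term $B=A$ ensures that $\psi'_+(w)-\psi'_-(w)\ge1$. Subtracting proves the claim. □

**Lemma 2 (Effect of mass growth).** *Let $S_r(W)$ be the sum of the $r$ smallest masses. For fixed $x$, the function*
$$\Phi(x,W)-4\ell\sum_{r=1}^N2^r\log S_r(W)$$
*is nonincreasing in each $W_i$.*

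*Proof.* All functions involved are locally Lipschitz and have right derivatives $\partial_i$ with respect to $W_i$. Moreover, $\partial_i\Phi=\partial_if_A$ for some maximiser $A$, and every $S_r$ is nondecreasing. It therefore suffices to show that $\partial_if_A\le4\ell\,2^r\partial_i\log S_r$ for some $r$.

If $i\notin A$, then $\partial_if_A\le0$. Suppose that $i\in A$, and put $w=W(A)$. By (6) we have $x_i\le f_A$, so
$$\partial_if_A=\frac{x_i-f_A+\ell\,\#\{B\ne\emptyset:\ i\notin B,\ W(B)\le w\}}{w}\le\frac\ell w\,\#\{B:\ W(B)\le w\}.$$

Let $J=\{j:W_j\le w\}$ and $r=|J|$. Then $i\in J$, and every mass outside $J$ strictly exceeds every mass inside it. Hence $W(J)=S_r$ and $\partial_iS_r=1$.

Each set counted above is contained in $J$. The mass of a uniformly random subset of $J$ has mean $S_r/2$ and variance $\frac14\sum_{j\in J}W_j^2\le wS_r/4$. If $w\le S_r/4$, Chebyshev's inequality shows that this mass is at most $w$ with probability at most $4w/S_r$. If $w>S_r/4$, that bound is trivial. Thus $\partial_if_A\le4\ell\,2^r/S_r$, as required. □

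*Proof of Theorem 3.* Take a history of length at most $n$. Split each comparison into a rating update at fixed masses, followed by a mass update at fixed ratings.

In a rating update, label the participants so that $p\ge0$ in (1). Let $A$ be a maximiser *after* the update. Unless $i\in A$ and $j\notin A$, the value $f_A$ has not increased, and hence neither has $\Phi$.

In the remaining case, Lemma 1 shows that the new gap between $i$ and $j$ is at least $\ell$. The old gap was therefore at least $\ell-2\lambda(0)$, and so
$$p\le1-F(\ell-2\lambda(0))\le e^{2\lambda(0)-\ell}.$$
The increase of $\Phi$ is at most $p/W(A)\le\lambda(\nu_i)e^{2\lambda(0)-\ell}$. Each participant uses each count at most once. The rating updates therefore contribute at most
$$Ne^{2\lambda(0)-\ell}\sum_{k<n}\lambda(k)\le N$$
in total.

Each $S_r$ starts at $r/\lambda(0)$ and ends at no more than $r/\lambda(n)$. By Lemma 2, the mass updates contribute at most $4\ell\,2^{N+1}\log(\lambda(0)/\lambda(n))$. Applying (6) at the beginning and the end of the history completes the proof. □

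### A.2 REALISING MOVES WITH WINS AND LOSSES

A *run* on $(i,j)$ with *target* $d$ is a block of consecutive comparisons between $i$ and $j$. In each one, $i$ wins if the current gap $R_i-R_j$ is below $d$, and loses otherwise. A *hold* is a run whose target is its initial gap.

**Lemma 3 (Runs).** *Consider a run of length $m$ starting from ratings $x$, in which all gains lie in $[\underline\lambda,\overline\lambda]$.*

*(a) If the run is a hold, each rating changes by at most $4\overline\lambda$.*

*(b) Suppose that $|d|\le\ell$, $|x_i-x_j-d|\le3\ell$, $\overline\lambda\le\ell$ and $m\underline\lambda e^{-\ell}\ge3\ell$. Suppose also that $\lambda(\nu_i)/(\lambda(\nu_i)+\lambda(\nu_j))$ stays within $\eta$ of the number $\omega$ in (5). Then the final ratings are within $12\eta\ell+2\overline\lambda$ of $T^W_{ij,d}(x)$ in $\|\cdot\|_\infty$.*

*Proof.* After $k$ comparisons of the run, let $y_k$ be the gap minus $d$, and let $\omega_k=\lambda(\nu_i)/(\lambda(\nu_i)+\lambda(\nu_j))$. The two counts advance together, so $(a+\nu_i)/(a+\nu_j)$ is monotone in $k$. Hence $\omega_k$ is monotone too.

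The total changes of the two ratings are
$$\sum_{k<m}\omega_k(y_{k+1}-y_k)\qquad\text{and}\qquad-\sum_{k<m}(1-\omega_k)(y_{k+1}-y_k).$$
We treat the first, as the same estimates apply to the second. The rule for choosing winners gives
$$|y_{k+1}|\le\max\{|y_k|,2\overline\lambda\}.\tag{7}$$

In (a), $y_0=0$, so $|y_k|\le2\overline\lambda$ throughout. The sequence $\omega_k$ lies in $[0,1]$ and has total variation at most one. Summation by parts gives the bound $4\overline\lambda$.

In (b), until the target is reached or crossed, each comparison moves the gap towards it by at least $2\underline\lambda F(-\ell)\ge\underline\lambda e^{-\ell}$. The target is therefore reached or crossed during the run, and (7) gives $|y_m|\le2\overline\lambda$. Also $|y_k|\le3\ell$ throughout, and $\omega_k$ has total variation at most $2\eta$. Summation by parts yields
$$\Big|\sum_{k<m}(\omega_k-\omega)(y_{k+1}-y_k)\Big|\le12\eta\ell.$$
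Finally, $\omega(y_m-y_0)$ is within $2\overline\lambda$ of $-\omega y_0$, which is the change prescribed by (5). □

*Proof of Proposition 1.* Implied constants in this proof depend only on $a,c,\alpha$. Put
$$\varepsilon=\frac{1-\alpha}{20},\qquad \ell_t=(1-\alpha-2\varepsilon)\log t,\qquad m_t=\lceil t^{1-\varepsilon}\rceil.$$
If $K_0=K_0(a,c,\alpha)$ is large enough, every $t\ge Z^{K_0}$ satisfies
$$Zm_t\le t,\qquad m_t\lambda(3tZ)e^{-\ell_t}\ge3\ell_t,\qquad 4N\lambda(0)+1\le\ell_t/2.\tag{8}$$
For the second inequality, its left side is at least a constant multiple of $t^\varepsilon/Z$. The third uses $Z\ge2^N$.

*The history.* Let $t_0$ be the least power of 3 with $t_0\ge Z^{K_0}$. Begin with a hold of length $t_0b_e$ on each edge $e$. By Lemma 3(a), every rating is then at most $4N\lambda(0)$ in absolute value.

For $t=t_0,3t_0,9t_0,\dots$, perform the following cycle. It begins when each edge $e$ has been played exactly $tb_e$ times.

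1. For each $W$-move $T^W_{ij,d}$ of the stroke, in order, play a run on $(i,j)$ with length $m_t$ and target $\ell_td$.
2. Play a hold on $e_0$, with length chosen so that stages 1–3 together use $e_0$ exactly $2tb_{e_0}$ times.
3. Treat the $W'$-moves as in stage 1.
4. Play a hold on each other edge $e$ until it has been used $3tb_e$ times in total.

By (8), all these lengths are nonnegative. Throughout the cycle, every count lies in $[t,3tZ]$.

During stage 1, $a+\nu_i$ differs from $t\deg_b(i)$ by at most $a+Zm_t$. During stage 3, it differs from $t\deg_{b'}(i)$ by at most the same amount. The ratio hypothesis of Lemma 3(b) therefore holds with $\eta=O(Zt^{-\varepsilon})$, for $W$ and $W'$ respectively.

*The error.* A cycle contains at most $Z$ runs. The error bounds that Lemma 3 assigns to them sum to
$$O\big(Z^2t^{-\varepsilon}\log t+Zt^{-\alpha}\big).$$
After increasing $K_0$, the sum of these bounds over all cycles is at most one.

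Compare the ratings with an ideal trajectory that starts at $0$, ignores holds, and applies the exact map (5) with target $\ell_td$ in place of every other run. In cycle $t$, this trajectory is a translate of the stroke magnified by $\ell_t$. It therefore rises by $h\ell_t\mathbf 1$, and the relevant gap before each of its moves is at most $\ell_t$ in absolute value.

We claim that, after each run, the distance between the two trajectories is at most $4N\lambda(0)$ plus the error bounds of the cycle runs so far. If this holds before a run, the distance is at most $\ell_t/2$ by (8). For a run in stage 1 or 3, the actual gap is then within $3\ell_t$ of the target, so Lemma 3(b) applies. Nonexpansiveness of (5) carries the claim through that run. For a hold, Lemma 3(a) does the same. The claim follows by induction.

*The total lift.* All cycles with $t\le n/(3Z)$ finish by time $n$. For $K_1$ large, there is at least one such cycle, and the error is at most $\ell_{t_0}/2\le\log n$. Summing $h\ell_t$ over these powers of 3 gives
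$$I(n)\ge\frac{0.9(1-\alpha)h}{2\log3}\Big[\log^2\frac{n}{9Z}-\log^2\big(3Z^{K_0}\big)\Big]-\log n.$$
Since $0.9/(2\log3)>2/5$, the proposition follows for sufficiently large $K_1$. □

### A.3 CONSTRUCTION OF STROKES

Call a set of participants *level* if their positions agree.

**Lemma 4 (Doubling).** *Let $G$ be complete, fix masses $W$, and put $\beta_j=W_j/W([j])$. Let $r\ge1$ be an integer such that $2\beta_j^r\le1$ for $2\le j\le N-1$, and define*
$$D_k:=\prod_{j=2}^k\big(1+\beta_j-2\beta_j^r\big),\qquad D_1=1.$$
*Suppose that $1\le k<u\le N$, that $[k]$ is level, and that $|x_u-x_1|\le D_k$. For any $|d|\le D_k$, at most $(4r+2)^{k-1}$ moves within $[k]\cup\{u\}$ lead to a vector in which $[k]$ is level and $x_u-x_1=d$.*

*Proof.* For $k=1$, one move suffices. Assume the statement for $k$, and call one application of it an *operation*. An operation preserves the centre of mass of the participants involved. Put $D=D_k$ and $v=k+1$, and let $u>v$.

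First suppose that $[k+1]\cup\{u\}$ is level. Between operations, write $y$ for the common position of $[k]$, and define the deficits
$$\delta_1=D-(x_u-y),\qquad\delta_2=D-(y-x_v).$$
Both initially equal $D$. A *round* consists of two operations.

* Set $\delta_1$ to zero using $[k]\cup\{u\}$. This lowers $y$ by a fraction of the old $\delta_1$, and adds that amount to $\delta_2$.
* Set $\delta_2$ to zero using $[k]\cup\{v\}$. This raises $y$ by $\beta_v$ times the old $\delta_2$, and adds that amount to $\delta_1$.

The deficits remain nonnegative with sum at most $2D$. Both gaps therefore remain in $[-D,D]$, so every operation is permitted. Each round multiplies the sum of the deficits by at most $\beta_v$. After $r$ rounds, $\delta_2=0$ and $\delta_1\le2D\beta_v^r$.

Use one more operation to close the gap between $[k]$ and $v$. This lowers $y$ by $\beta_vD$. Now $[k+1]$ is level, and
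$$x_u-x_1\ge D(1+\beta_v-2\beta_v^r)=D_{k+1}.$$

We have used at most $(2r+1)(4r+2)^{k-1}$ moves. Multiplying all displacements from the initial level by a fixed number in $[-1,1]$ again gives a sequence of moves. Hence every gap in $[-D_{k+1},D_{k+1}]$ can be reached from the level state. To pass from one such gap to another, reverse the sequence for the first and then perform the sequence for the second. □

*Proof of Proposition 2.* For a general connected graph, take all $b_e=1$ and any edge $e_0$, viewed as a set of two participants. Put $\mu=W(e_0)/W(V)$ and $\mu'=W'(e_0)/W'(V)$. Since $N\ge3$, we have $\mu'>\mu$.

For $\delta>0$, the vector $s=\delta(\mathbf 1_{e_0}-\mu\mathbf 1)$ has $W$-weighted mean zero and $W'$-weighted mean $h=\delta(\mu'-\mu)>0$. Write $\hat e_i$ for the standard basis vectors. As $(i,j)$ ranges over a spanning tree, the vectors $\hat e_i/W_i-\hat e_j/W_j$ span the subspace of $W$-weighted mean zero. Thus $N-1$ maps of the form (5) take $0$ to $s$. Likewise, $N-1$ such maps for $W'$ take $s$ to $h\mathbf 1$. All intermediate vectors are proportional to $\delta$, so these maps are moves when $\delta$ is small.

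Now let $G$ be complete. Choose
$$\sigma=\lceil2\rho^{1/\alpha}\rceil\ge20,\qquad b_{ij}=\sigma^{\min\{i,j,N-2\}},\qquad e_0=\{N-2,N-1\}.$$
The last three participants have equal degree, and for $i\le N-2$,
$$(N-i)\sigma^i\le\deg_b(i)\le\big(N-i+\tfrac1{19}\big)\sigma^i.$$
Hence $\sigma/2\le\deg_b(i)/\deg_b(i-1)\le\sigma$ for $2\le i\le N-2$. Passing to $b'$ multiplies the degrees of $N-2$ and $N-1$ by a common factor $\tau\in[1.97,2]$.

It follows that both mass vectors $W$ and $W'$ satisfy
$$\rho\le W_i/W_{i-1}\le2\sigma\quad(2\le i\le N-2),\qquad W_{N-1}=W_{N-2}.$$
For either vector, therefore,
$$\beta_j\ge1-\frac1\rho\ \ (j\le N-2),\qquad\beta_{N-1}\ge\frac12\Big(1-\frac1\rho\Big),\qquad\beta_j\le1-\frac1{1+2\sigma}\ \ (2\le j\le N-1).$$
Take $r=\lceil(1+2\sigma)\log(2\rho)\rceil$, so that $2\beta_j^r\le1/\rho$ for $2\le j\le N-1$. Then, for either vector,
$$D_{N-1}\ge D:=\tfrac32\,2^{N-3}(1-1/\rho)^{N-2}.$$

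By Lemma 4, we can use $W$-moves to place participant $N$ a distance $D$ below the level set $[N-1]$, and then use $W'$-moves to close this gap. The first sequence preserves the $W$-weighted mean, and the second preserves the $W'$-weighted mean. Writing $\eta=W([N-3])/W_N\le1/9$, the lift is
$$h=D\Big(\frac{W_N}{W(V)}-\frac{W'_N}{W'(V)}\Big)=\frac{2D(\tau^\alpha-1)}{(3+\eta)(1+\eta+2\tau^\alpha)}\ge\frac{2D\alpha\log1.97}{16}\ge\frac{\alpha D}{12}.$$
This is at least $\frac\alpha{64}(2-2/\rho)^N$. Finally,
$$Z\le2^N+2(4r+2)^{N-2}+N^2\sigma^N\le\rho^{K_2N}$$
for a suitable $K_2=K_2(\alpha)$. □

*Proof of Theorem 1.* For power-law gains, the quantities in Theorem 3 satisfy
$$\ell=(1-\alpha)\log n+O(1),\qquad\log\frac{\lambda(0)}{\lambda(n)}=\alpha\log n+O(1).$$
Thus $H(n)\le8\kappa\log^2n+O(2^N\log n)$ for $n\ge2$, with a constant depending only on $a,c,\alpha$. This gives all the upper bounds.

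The lower bounds follow from Propositions 1 and 2. For (i), use any stroke. On the complete graph, the two propositions give
$$I(n)\ge\frac{\kappa}{160}\Big(1-\frac1\rho\Big)^N\log^2n-\log n\qquad\text{for }n\ge\rho^{K_1K_2N}.$$
For (ii), take $\rho=10N$. Then $(1-1/\rho)^N\ge0.9$, and $0.9/160>1/200$. For (iii), take $\rho=10$. In both cases the claim follows when $K$ is large enough. □

### A.4 FROM WORST-CASE INFLATION TO THE TAIL

Assume stationary play. Constants $K,\gamma>0$ may now depend on the whole model and change from line to line.

Write $z=z_q^*$, and write (1) as $R_{k+1}=R_k+\Lambda_kU_{k+1}$, where $\Lambda_k$ is the diagonal matrix of gains. We use the following facts from Anonymous (2026, Lemmas 4 and 5 and equation (24)), none of which depends on $\alpha$:

* $\mathcal L_q$ is translation-invariant and has a bounded, Lipschitz gradient;
* its Hessian is positive definite on $\mathbf 1^\perp$, where it has the unique minimiser $z$;
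* $\|U_{k+1}\|^2\le2$ and $\mathbb E[U_{k+1}\mid\mathcal F_k]=-\nabla\mathcal L_q(R_k)$.

Put
$$u_k=\|\Pi R_k-z\|,\qquad g_k=\nabla\mathcal L_q(R_k),\qquad\Delta_k=\mathcal L_q(R_k)-\mathcal L_q(z).$$
The Hessian is uniformly positive definite on the unit ball about $z$ in $\mathbf 1^\perp$. Convexity along rays from $z$ then gives $\|g_k\|\ge\gamma\min\{1,u_k\}$. Theorem 3 and its mirror image give $u_k\le K\log^2k$ for $k\ge2$. Consequently,
$$u_k\le K\|g_k\|\log^2k,\qquad\Delta_k\le Ku_k\le K\log^2k.\tag{9}$$

Let $\mu_k=W_k/W_k(V)$ be the normalised mass vector at time $k$. We measure the offset by $C_k:=\langle\mu_k,R_k-z\rangle$. Then
$$|R_{k,i}-z_i-C_k|\le2u_k\qquad\text{for every }i.\tag{10}$$
By (2), and because $\mu_{k+1}-\mu_k$ is orthogonal to $\mathbf 1$,
$$C_{k+1}-C_k=\langle\mu_{k+1}-\mu_k,\ \Pi R_{k+1}-z\rangle.\tag{11}$$

Finally, put $\pi_i=\sum_{e\ni i}q_e$ and $\theta=\min\{\frac12\min_i\pi_i,\ 1/(|E|+1)\}$. Let $\mathcal B_n$ be the event that $\min_i\nu_i(n)\ge\theta n$. Hoeffding's inequality gives $\mathbb P(\mathcal B_n^c)\le Ne^{-\gamma n}$.

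**Lemma 5 (The offset rarely moves late).** *Fix $0<\varepsilon<\min\{\alpha,1-\alpha\}$. For all large $n$, on $\mathcal B_n$, the following hold with conditional probability at least $1-\exp(-\gamma n^{1-2\varepsilon})$ given $\mathcal F_n$:*
$$\sum_{k\ge n}\frac{u_k}k\le\frac12,\qquad\sum_{k\ge n}|C_{k+1}-C_k|\le1.\tag{12}$$

*Proof.* Call time $k$ *balanced* if $\min_i\nu_i(k)\ge\theta k/2$. On $\mathcal B_n$, every time in $[n,2n]$ is balanced. Apply Hoeffding's inequality to $\nu_i(k)-\nu_i(n)$ and sum over $i$ and $k>2n$. This shows that all later times are balanced too, except with conditional probability $Ke^{-\gamma n}$.

At a balanced time, all gains lie between $\gamma k^{-\alpha}$ and $Kk^{-\alpha}$. Define
$$\zeta_{k+1}=\mathbf 1\{k\text{ balanced}\}\,\langle g_k,\Lambda_k(U_{k+1}+g_k)\rangle.$$
These are martingale differences with $|\zeta_{k+1}|\le Kk^{-\alpha}$. Since the gradient is Lipschitz, at balanced times
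$$\Delta_{k+1}\le\Delta_k-\gamma k^{-\alpha}\|g_k\|^2+\zeta_{k+1}+Kk^{-2\alpha}.\tag{13}$$

For each $t\in\{n,2n,4n,\dots\}$, Azuma's inequality gives
$$\mathbb P\Big(\sum_{t\le k<2t}\zeta_{k+1}>t^{1-\alpha-\varepsilon}\ \Big|\ \mathcal F_n\Big)\le\exp(-\gamma t^{1-2\varepsilon}).$$
Since $\varepsilon<1/2$, the exceptional events together have conditional probability at most $\exp(-\gamma n^{1-2\varepsilon})$, after decreasing $\gamma$. Work outside them.

Sum (13) over $t\le k<2t$ and use (9). The choice of $\varepsilon$ gives
$$\sum_{t\le k<2t}\|g_k\|^2\le Kt^\alpha\big(\log^2t+t^{1-\alpha-\varepsilon}+t^{1-2\alpha}\big)\le Kt^{1-\varepsilon}.$$
By Cauchy–Schwarz and (9), $\sum_{t\le k<2t}u_k/k\le Kt^{-\varepsilon/2}\log^2t$. Summing over $t$ yields
$$\sum_{k\ge n}u_k/k\le Kn^{-\varepsilon/2}\log^2n.$$

At a balanced time each mass changes by a factor $1+O(1/k)$, so $\|\mu_{k+1}-\mu_k\|\le K/k$. Equation (11) then gives $|C_{k+1}-C_k|\le Ku_{k+1}/(k+1)$. Both bounds in (12) follow for large $n$. □

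*Proof of Theorem 2.*

*Convergence.* The probability of (12) tends to one. Hence, almost surely, $C_k$ has a finite limit $C_\infty$ and $\liminf_k\Delta_k=0$. By the strong law, almost surely all large times are balanced, and so $\Delta_{k+1}-\Delta_k\to0$.

Fix $\delta>0$. The gradient is bounded away from zero when $\Delta_k\ge\delta$. By (13), there is $\gamma_\delta>0$ such that, at all large balanced times with $\Delta_k\ge\delta$,
$$\Delta_{k+1}-\Delta_k\le\zeta_{k+1}-\gamma_\delta k^{-\alpha}.$$
Fix $K$ with $|\zeta_{k+1}|\le Kk^{-\alpha}$, and put $\vartheta_s=2\gamma_\delta s^\alpha/K^2$. By Hoeffding's lemma,
$$\exp\Big(\vartheta_s\sum_{s\le k<t}(\zeta_{k+1}-\gamma_\delta k^{-\alpha})\Big),\qquad t\ge s,$$
is a supermartingale. The maximal inequality shows that the inner sum ever exceeds $\delta$ with probability at most $e^{-\delta\vartheta_s}$. This is summable in $s$, so almost surely it happens for only finitely many $s$.

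A sufficiently late upcrossing of $[\delta,3\delta]$ by $\Delta_k$ would give such an $s$, namely the time just after its last visit below $\delta$. Therefore $\limsup_k\Delta_k\le3\delta$ almost surely. Since $\delta$ is arbitrary, $\Delta_k\to0$, and hence $u_k\to0$. Equation (10) now gives $R_k\to z+C_\infty\mathbf 1$.

*Upper tail.* From now on scores are binary. Apply Lemma 5 at time $n_1=\lfloor n/2\rfloor$. If (12) holds there, some $k\in[n_1,2n_1)$ has $u_k\le1$. Applying (10) to a lowest-rated participant at that time gives
$$C_\infty\le C_k+1\le\min_iR_{k,i}+\|z\|_\infty+3\le I(n)+\|z\|_\infty+3.$$
The parameter $\varepsilon$ in Lemma 5 may be arbitrarily small, so this proves the second inequality in (3).

*Lower tail.* Take a history attaining $I(n)$, and append a hold of length $n$ on each edge. The resulting history has length $n_2\in[n,(|E|+1)n]$. Every count is at least $n$, so $\mathcal B_{n_2}$ holds. By Lemma 3(a),
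$$C_{n_2}\ge I(n)-4N\lambda(0)-\|z\|_\infty.$$
Stationary play follows this history with probability at least $\big(\min_eq_e\min\{p_e,1-p_e\}\big)^{n_2}$. Given that it does, Lemma 5 shows that $C_\infty\ge C_{n_2}-1$ with probability at least $1/2$. This proves the first inequality in (3).

*The form of the tail.* Suppose that $\kappa_-\log^2n\le I(n)\le\kappa_+\log^2n$ for all large $n$. Use the two inequalities in (3) with, respectively,
$$n=\Big\lceil e^{\sqrt{(x+K+1)/\kappa_-}}\Big\rceil\qquad\text{and}\qquad n=\Big\lfloor e^{\sqrt{(x-K)/\kappa_+}}\Big\rfloor.$$
They give
$$(1-o(1))\sqrt{x/\kappa_+}\le\log\log\frac1{\mathbb P(C_\infty>x)}\le(1+o(1))\sqrt{x/\kappa_-}.$$
Theorem 1 supplies such constants for every $G$. On the complete graph we may take $\kappa_-=\kappa/200$ and $\kappa_+=9\kappa$, which proves (4). Reversing all outcomes gives another stationary model and proves the statements for $-C_\infty$. □
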